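# Sharp Limits of Marginal Penalization in Optimal Transport Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Penalized Optimal Transport Network (POTNet) of Lu, Zhong and Wong trains a generator by adding marginal Wasserstein penalties to a joint Wasserstein loss. Its guarantees for the joint distribution and for mode weights still contain the joint training error, which is subject to the curse of dimensionality. We determine when the marginal terms alone can supply such guarantees, even if they involve overlapping sets of coordinates.

Take $n$ observations from a continuous positive density on $[0,1]^d$, with $d$ fixed, and any family of proper subsets of the coordinates. Consider all distributions whose marginals on this family are within Wasserstein distance $\epsilon\to0$ of the empirical ones. We show that there are finitely many critical scales for $\epsilon$, and that between them this set converges to an entire, explicitly described Fréchet class. An explicit exponent $\kappa$ governs the first transition. If $n\epsilon^\kappa\to0$, every feasible distribution memorizes the data. If $n\epsilon^\kappa\to\infty$, however slowly, some feasible distributions stay at constant distance from the truth. The same exponent governs mode collapse in equally weighted Gaussian mixtures with $K$ random, well-separated centers and width $\sigma$. Sufficiently accurate marginals certify the mode weights if $K\sigma^\kappa\to0$. If $K\sigma^\kappa\to\infty$, a distribution with exactly the true marginals can put vanishing mass on the modes.

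## 1 Introduction

Synthetic tabular data are often trained and assessed through their low-dimensional marginals. Marginals are interpretable, and they can be estimated at rates that do not deteriorate with the number of columns. It is therefore natural to ask how much a close fit of the marginals says about the joint distribution.

Lu, Zhong and Wong (2024) build POTNet on the idea that marginals can guide the joint fit. Their Theorem 4.2 bounds the joint error of the learned distribution, and their Theorem 4.3 bounds the error in the weights of a two-component mixture. Both bounds contain the *joint* training error. The natural improvement would replace this term by marginal training errors, which the user can reduce by increasing the penalty. One-coordinate marginals cannot achieve this, since shuffling a column preserves them. The generalized distance in Appendix A of that paper looks more promising. For instance, the exact two-column marginals of a table with distinct entries determine the table.

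We find the precise reach of this improvement, in fixed dimension and for data with a continuous positive density on the cube. First, we compute the limit of the set of distributions that satisfy the marginal constraints. The result covers every family of proper marginals and every vanishing tolerance between consecutive critical scales. Certain groups of marginals fuse and determine the law of their union, and no other restriction survives in the limit. Second, we deduce that the constraints force consistency at the same scale at which they force memorization. The two conditions are $n\epsilon^\kappa\to0$ and $n\epsilon^\kappa\to\infty$, with no logarithmic gap between them. Third, we show that $\sigma^{-\kappa}$ is the critical order for the number of equally weighted, randomly placed Gaussian modes of width $\sigma$ that the marginals can protect.

Section 2 fixes notation. Section 3 introduces the main objects and discusses earlier work. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. The proofs of the theorems are in the Appendix.

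## 2 Preliminaries

**Notation.** Write $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, let $x_S$ be the corresponding subvector of $x$ and $Q_S$ the corresponding marginal of a distribution $Q$. We put $Q[f]=\int f\,dQ$ and write $a_n\ll b_n$ for $a_n/b_n\to0$. The set $\mathcal P$ of distributions on $[0,1]^d$ is compact under the 1-Wasserstein distance $W_1$. We denote the induced Hausdorff distance by $d_H$.

**Standing assumptions.** The dimension $d\ge2$ is fixed, and $\mathcal A$ is a nonempty family of nonempty proper subsets of $[d]$. The law $P$ has a continuous density $p$ on $[0,1]^d$ with $0<c_0\le p\le C_0$. The rows $X^{(1)},\dots,X^{(n)}$ are i.i.d. from $P$, with empirical measure $\hat P_n$. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $P$ and the family of sets under consideration.

**Marginal penalties.** With a common weight $\lambda$, the generalized marginally-penalized Wasserstein distance is
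$$\mathcal D_{\mathcal A}(\hat P_n,Q)=W_1(\hat P_n,Q)+\lambda\sum_{S\in\mathcal A}W_1(\hat P_{n,S},Q_S).$$
Lu, Zhong and Wong analyze mode collapse through the constrained form, in which the joint term is minimized subject to a tolerance on each marginal term. We use that form too.

**Standard tools.** Kantorovich–Rubinstein duality (Villani, 2009) and the minimax theorem give, for nonempty compact convex $\mathcal K,\mathcal K'\subseteq\mathcal P$,
$$d_H(\mathcal K,\mathcal K')=\sup_\phi\Big|\max_{Q\in\mathcal K}Q[\phi]-\max_{Q\in\mathcal K'}Q[\phi]\Big|.\tag{2.1}$$
The supremum is over 1-Lipschitz functions $\phi:[0,1]^d\to[0,\sqrt d]$, which form a compact set in the uniform norm.

We also use Hoeffding's maximal inequality (Boucheron, Lugosi and Massart, 2013, Section 2.5). For $T$ functions with values in $[0,R]$ and $N$ i.i.d. draws, the expected maximum of population mean minus sample mean is at most $R\sqrt{\log T/(2N)}$.

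## 3 Feasible Sets and the Linkage Exponent

**Definition 3.1 (Feasible Set and Fréchet Class).** For $\epsilon>0$ and a list $\mathcal B$ of subsets of $[d]$, let
$$\mathcal Q_n(\epsilon)=\{Q\in\mathcal P: W_1(Q_S,\hat P_{n,S})\le\epsilon\text{ for all }S\in\mathcal A\},$$
$$\mathcal F(\mathcal B)=\{Q\in\mathcal P: Q_V=P_V\text{ for all }V\in\mathcal B\}.$$

A guarantee that uses only the marginal tolerance, and is valid for every generator class, must hold for all of $\mathcal Q_n(\epsilon)$.

**Definition 3.2 (Optimal Partition).** Partition the family $\mathcal A$ into blocks, and let $V_1,\dots,V_r$ be the unions of the sets in each block. For $s\ge0$, the *$s$-cost* of the partition is $\sum_a(|V_a|-s)_+$. A partition is *$s$-optimal* if it has the least $s$-cost and, subject to this, the most blocks.

The costs are finitely many piecewise linear functions of $s$. Hence finitely many points cut $(0,\infty)$ into open intervals, on each of which a single partition stays optimal.

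**Definition 3.3 (Linkage Exponent).** Call a partition *proper* if no $V_a$ equals $[d]$. The *linkage exponent* $\kappa$ is the least $s\ge0$ for which some proper partition has $s$-cost at most $d-s$.

The finest partition has cost zero at $s=\max_{S\in\mathcal A}|S|$, so $\kappa<\max_S|S|\le d-1$. If the sets in $\mathcal A$ have equal size and cover $[d]$, the definition reduces to
$$\kappa=\min\frac{\sum_a|V_a|-d}{r-1},\tag{3.1}$$
with the minimum over partitions into $r\ge2$ blocks.

**Definition 3.4 (Loose Lists and Tight Families).** A list $V_1,\dots,V_r$ is *$s$-loose* if, with $V_J=\bigcup_{a\in J}V_a$,
$$\sum_{a\in J}|V_a|-|V_J|\le s(|J|-1)\quad\text{for all nonempty }J\subseteq[r].\tag{3.2}$$
A family $\mathcal C\subseteq\mathcal A$ with union $V$ is *$s$-tight* if every partition of $\mathcal C$, with unions $W_1,\dots,W_k$, satisfies $\sum_i|W_i|-|V|\ge s(k-1)$.

The unions of an $s$-optimal partition form an $s$-loose list, and its blocks are $s$-tight (Lemma A.1).

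**Related works.** Uniqueness of a discrete measure given exact projections is studied by Tanguy, Flamary and Delon (2023) for random projections, and by Petra and Schnörr (2012) for random sparse grids. Up to a factor $\log q$, (3.1) is the shared information of the subvectors of a uniform point of $[q]^d$ (Csiszár and Narayan, 2004; Chan et al., 2015). Definition 3.2 is a variant of the principal partitions of Narayanan (1991).

The closest results concern recovery of the rows. Wang and Hu (2026) show that matching several shuffled views is governed by the comparison of shared information with $\log n$. For all pairs of columns, the same exponent occurs in recovering a random hypergraph from its graph projection (Bresler et al., 2025). The exponent is therefore not new, and our statements about copying rows are analogues of these recovery thresholds.

Our main theorem does not follow from failure of recovery. A table drawn from the posterior given the marginals is again an i.i.d. sample from $P$. Its rows may be wrong, but its empirical law still converges to $P$. We need feasible distributions that converge to *other* laws, and indeed to every member of a Fréchet class.

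A related problem is whether a random hypergraph has a fractional clique decomposition (Joos and Smith, 2026; Tran, 2026). There every edge must lie in a clique, which costs a logarithmic factor. Here the data supply one solution, and we determine the limit of the whole solution set without that factor.

## 4 Theoretical Analysis

### 4.1 The Limit of the Feasible Set

**Theorem 4.1.** *Let $0\le s<s'\le\infty$. Suppose that a partition of $\mathcal A$, with list of unions $\mathcal B$, is $t$-optimal for all $t\in(s,s')$. Let $\epsilon_n\to0$ satisfy $n\epsilon_n^s\to\infty$ and, if $s'<\infty$, also $n\epsilon_n^{s'}\to0$. Then*
$$d_H\big(\mathcal Q_n(\epsilon_n),\mathcal F(\mathcal B)\big)\to0\quad\text{in probability}.$$

The main work is to construct feasible distributions, and ours match the marginal histograms exactly. Divide the cube into $q^d$ equal cells. For a list $\mathcal B$, let $\mathcal T_n$ consist of the distributions $Q$ that are uniform within cells and for which $Q_V$ and $\hat P_{n,V}$ have the same cell masses for every $V\in\mathcal B$. Let $\mathcal N_\varrho$ be the set of points within $\ell_\infty$-distance $\varrho$ of some row.

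**Theorem 4.2.** *Let $\mathcal B=(V_1,\dots,V_r)$ be $s$-loose, where $s\ge0$. Let $q=q_n\to\infty$ with $q^s/n\to0$.*

*(a) We have $d_H(\mathcal T_n,\mathcal F(\mathcal B))\to0$ in probability.*

*(b) Suppose that no $V_a$ equals $[d]$ and that $n(\varrho_n+1/q)^d\to0$. Then there are $Q_n\in\mathcal T_n$ whose total mass on the cells meeting $\mathcal N_{\varrho_n}$ tends to zero in probability.*

The next result locates the tolerance at which marginals begin to control the joint error.

**Theorem 4.3.** *(a) If $\kappa>0$ and $n\epsilon^\kappa\le1$, then*
$$\mathbb E\sup_{Q\in\mathcal Q_n(\epsilon)}W_1(Q,\hat P_n)\le C(n\epsilon^\kappa)^{1/(1+\kappa)}.$$
*If $n\epsilon_n^\kappa\to0$ and $\epsilon_n\ll\varrho_n$, then $\inf_{Q\in\mathcal Q_n(\epsilon_n)}Q(\mathcal N_{\varrho_n})\to1$ in probability.*

*(b) If $n\epsilon_n^\kappa\to\infty$, then with probability tending to one,*
$$\sup_{Q\in\mathcal Q_n(\epsilon_n)}W_1(Q,P)\ge c.$$
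*If also $n\varrho_n^d\to0$, then $\inf_{Q\in\mathcal Q_n(\epsilon_n)}Q(\mathcal N_{\varrho_n})\to0$ in probability.*

**Remark 4.1.** In part (a) one may take $\varrho_n=n^{-1/\kappa}\ll n^{-1/d}$. A fresh draw from $P$ falls in $\mathcal N_{\varrho_n}$ with vanishing probability, while a draw from any feasible generator does so with probability tending to one. This is the sense in which feasibility forces memorization.

**Remark 4.2.** In Theorem 4.2 of Lu, Zhong and Wong, the training error is divided by the penalty weight in the marginal bound but not in the joint bound. Theorem 4.3 shows how large $\lambda$ must be before the joint bound benefits. If $\lambda^\kappa\gg n$, a bounded value of $\mathcal D_{\mathcal A}$ implies consistency. If $\lambda^\kappa\ll n$, choose $\epsilon_n\ll1/\lambda$ in part (b). The whole penalty, including the factor $\lambda$, then tends to zero along distributions that stay at constant distance from $P$.

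### 4.2 Theoretical Analysis of Mode Collapse

Now let $X^{(1)},\dots,X^{(K)}$ be i.i.d. from $P$ and serve as the centers of the mixture
$$P_X=\frac1K\sum_{k=1}^K N(X^{(k)},\sigma^2I_d).$$
Let $D_k$ be the set of points within $\ell_\infty$-distance $\varrho$ of $X^{(k)}$ and of no other center. Then $Q(D_k)$ is the weight that $Q$ gives to the $k$th mode.

**Theorem 4.4.** *Let $K\to\infty$ and $\sigma\ll\varrho\ll K^{-1/d}$. The following limits hold in probability over the centers.*

*(a) If $K(\sigma+\epsilon)^\kappa\to0$ and $\epsilon\ll\varrho$, then $\sum_k|Q(D_k)-1/K|\to0$, uniformly over distributions $Q$ on $\mathbb R^d$ with $W_1(Q_S,P_{X,S})\le\epsilon$ for all $S\in\mathcal A$.*

*(b) If $K\sigma^\kappa\to\infty$, there is a distribution $Q^\circ$ with $Q^\circ_S=P_{X,S}$ for all $S\in\mathcal A$ and $\sum_kQ^\circ(D_k)\to0$.*

**Remark 4.3.** The distribution $Q^\circ$ pays exactly the same marginal penalty as $P_X$, for every data set and all penalty weights. In this regime, no many-mode version of Theorem 4.3 of Lu, Zhong and Wong can rest on the marginal tolerances alone. The failure does not require modes to overlap in projection. If all penalized sets have size $k$ and $\sigma^{-\kappa}\ll K\ll\sigma^{-k}$, almost every mode is well separated from the others in every penalized marginal.

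**Why every member of the Fréchet class is reached.** The proof of Theorem 4.2 has three steps.

1. The posterior law of one row, given the marginal tables, has exactly the observed marginals. An entropy identity shows that it is close to a measure built by gluing pieces of unrelated rows.
2. By linear programming duality, any obstruction is a sum of functions of the individual marginals. These functions may be very large and cancel each other, so we reduce them modulo a constant. They then take boundedly many values, and the obstruction transfers from the glued measure to the population.
3. At the population level, we show that a modular obstruction is almost no stronger than an ordinary one.

Posterior resampling is used in a similar spirit by Mossel et al. (2022), and the entropy identity follows the pattern of area theorems (Méasson, Montanari and Urbanke, 2008). The transfer step adapts the subsampling method of Goldreich, Goldwasser and Ron (1998) and Barak et al. (2011). The last step uses alternating sums of the kind found in direct sum testing (Dinur and Golubev, 2019).

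## 5 Examples

**Single coordinates.** For the default POTNet penalty, $\kappa=0$. Part (b) of Theorem 4.3 then applies at every tolerance.

**A tree of pairs.** Let $\mathcal A$ be the edge set of a spanning tree, with $d\ge3$. Connectivity gives $\sum_a|V_a|-d\ge r-1$, with equality for the finest partition. Thus $\kappa=1$, and the critical tolerance is $1/n$.

**All sets of size $k<d$.** Here
$$\kappa=\frac{k\binom dk-d}{\binom dk-1}.$$
To check this, call the right side $s$. It is the ratio in (3.1) for the finest partition. The inequality $v-s\ge(k-s)\binom vk$ is an equality at $v=k$ and $v=d$, so it holds between them by convexity. Every partition therefore has $\sum_a(|V_a|-s)\ge(k-s)\binom dk=d-s$, as required. For all pairs, $\kappa=2d/(d+1)$, and the critical tolerance is $n^{-1/2-1/(2d)}$.

**Two successive transitions.** Let $d=4$ and $\mathcal A=\{12,13,23,34\}$. For $s<2$, the least costs with one, two, three and four blocks are $4-s$, $5-2s$, $7-3s$ and $8-4s$. Theorem 4.1 gives the following limits.

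| Tolerance | Limit of $\mathcal Q_n(\epsilon)$ |
|---|---|
| $\epsilon\ll n^{-1}$ | $\{P\}$ |
| $n^{-1}\ll\epsilon\ll n^{-2/3}$ | $\mathcal F(123,34)$ |
| $n^{-2/3}\ll\epsilon\ll1$ | $\mathcal F(12,13,23,34)$ |

## 6 Concluding Remarks

For a continuous positive density in fixed dimension, marginal constraints cannot certify joint accuracy above the memorization scale. At such tolerances, joint accuracy has to come from the joint loss or from the generator and its training. This is consistent with the theorems of Lu, Zhong and Wong, and it shows when their joint training error is indispensable.

We have not described the critical windows, such as $n\epsilon^\kappa\asymp1$, or sought convergence rates in Theorem 4.1. Growing dimension and data on lower-dimensional sets are also left open.

# Appendix

## A Properties of Optimal Partitions

**Lemma A.1.**

*(i) The unions of a partition of least $s$-cost form an $s$-loose list.*

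*(ii) Each block of an $s$-optimal partition is $s$-tight.*

*(iii) Some proper partition has a $\kappa$-loose list of unions.*

*(iv) If $\kappa>0$, some $\kappa$-tight subfamily of $\mathcal A$ has union $[d]$.*

*Proof.* (i) Suppose first that $|V_a|>s$ for all $a\in J$. Merging these blocks cannot lower the cost, so $\sum_{a\in J}(|V_a|-s)\le|V_J|-s$, which is (3.2). The inequality is trivial for $|J|=1$. Adding a set of size at most $s$ to $J$ raises the left side of (3.2) by at most $s$, which covers the remaining cases.

(ii) A block with at least two members contains no set of size at most $s$, since splitting off that set would add a block without raising the cost. Any further partition of the block therefore has all $|W_i|>s$. Minimality gives $\sum_i(|W_i|-s)\ge|V|-s$.

(iii) Take a proper partition whose $\kappa$-cost is least among proper partitions. This cost is at most $d-\kappa$, while every improper partition costs at least $d-\kappa$. Now apply (i).

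(iv) For $s<\kappa$, every proper partition costs more than $d-s$, while the one-block partition costs at most $d-s$. An $s$-optimal partition thus has a block with union $[d]$, which is $s$-tight by (ii). Let $s\uparrow\kappa$ along a sequence on which this block is constant. ∎

## B Proofs of the Results in Section 4

We repeatedly use the following consequence of the compactness of $\mathcal P$. For each $\eta>0$ there is $\tau>0$ such that
$$\max_{V\in\mathcal B}W_1(Q_V,P_V)\le\tau\quad\Longrightarrow\quad \min_{P'\in\mathcal F(\mathcal B)}W_1(Q,P')\le\eta.\tag{B.1}$$

### B.1 Tight Families Link the Rows

**Lemma B.1.** *Let $\mathcal C\subseteq\mathcal A$ be $s$-tight with union $V$, where $s>0$, and let $\delta>0$ satisfy $n\delta^s\le1$. There is a function $\alpha$ of the data, with $\mathbb E\alpha\le Cn\delta^s$, for which the following holds. If a distribution $Q$ on $\mathbb R^d$ satisfies $W_1(Q_S,\hat P_{n,S})\le\epsilon$ for all $S\in\mathcal C$, then $Y\sim Q$ can be coupled with a uniform index $I\in[n]$ so that, given the data,*
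$$\mathbb P\big(\|Y_V-X^{(I)}_V\|_\infty>\delta\big)\le|\mathcal C|\epsilon/\delta+\alpha.\tag{B.2}$$
*Moreover, if $n\epsilon^s\le1$, then*
$$\mathbb E\sup_{Q\in\mathcal Q_n(\epsilon)}W_1(Q_V,\hat P_{n,V})\le C(n\epsilon^s)^{1/(1+s)}.\tag{B.3}$$

*Proof.* Call a tuple of row indices $(i_S)_{S\in\mathcal C}$ *compatible* if some $y$ satisfies $\|y_S-X_S^{(i_S)}\|_\infty\le\delta$ for all $S\in\mathcal C$. Let $n\alpha$ be the number of nonconstant compatible tuples.

A tuple with $k$ distinct values partitions $\mathcal C$ into $k$ parts, with unions $W_1,\dots,W_k$. For each $j\in V$, compatibility forces the rows whose unions contain $j$ to have $j$th entries within $2\delta$ of the first such row. This has probability at most
$$C_0^k(4\delta)^{\sum_i|W_i|-|V|}\le C\delta^{s(k-1)}.$$
There are at most $Cn^k$ such tuples. Hence $\mathbb E\alpha\le C\sum_{k=2}^{|\mathcal C|}(n\delta^s)^{k-1}\le Cn\delta^s$.

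Glue optimal marginal couplings along $Y\sim Q$. This gives uniform indices $I_S$ with $\mathbb E\|Y_S-X_S^{(I_S)}\|_2\le\epsilon$. By Markov's inequality, all these distances are at most $\delta$ except with probability $|\mathcal C|\epsilon/\delta$. Each fixed tuple has probability at most $1/n$, so $(I_S)$ is compatible and nonconstant with probability at most $\alpha$. Taking $I=I_S$ for one fixed $S$ proves (B.2).

When all indices agree, $\|Y_V-X_V^{(I)}\|_2\le\sum_S\|Y_S-X_S^{(I_S)}\|_2$. For $Q\in\mathcal Q_n(\epsilon)$ it follows that
$$W_1(Q_V,\hat P_{n,V})\le|\mathcal C|\epsilon+\sqrt d\,(|\mathcal C|\epsilon/\delta+\alpha).$$
The choice $\delta=(\epsilon/n)^{1/(1+s)}$ gives (B.3). ∎

### B.2 Proof of Theorem 4.2

Identify the cells with $\Omega=[q]^d$. Let $Z_i$ be the cell of $X^{(i)}$, let $\mu$ be its law, and let $\hat\mu_m$ be the empirical law of $Z_1,\dots,Z_m$. Then $c_0q^{-d}\le\mu(x)\le C_0q^{-d}$. Write $x^a=x_{V_a}$, and let $\mu_a$ be the law of $Z_1^a$.

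If $g\mu_a$ is a probability distribution, an *$N$-sample ratio of $g$* is the random function
$$f(z)=\frac{\#\{\text{draws equal to }z\}}{N\mu_a(z)}$$
formed from $N$ independent draws from $g\mu_a$. Put $\chi_a=\chi_a(x,y)=\mathbf 1\{x^a=y^a\}/\mu_a(x^a)$. Then
$$\mathbb Ef=g,\qquad \mathbb E\,f(x^a)f(y^a)\le g(x^a)g(y^a)+\chi_a\,g(x^a)/N.\tag{B.4}$$

We start with four lemmas.

**Lemma B.2 (Collisions).** *Fix $a$ and $z\in[q]^{V_a}$. Let $\mathbb E_z$ average over independent $x,y$ drawn from $\mu$ conditioned on $x^a=y^a=z$. For $J\subseteq[r]\setminus\{a\}$,*
$$\mathbb E_z\prod_{b\in J}\chi_b\le Cq^{s|J|}.\tag{B.5}$$
*Let $g_b$, $b\ne a$, be independent, each being either the constant $1$ or an $N$-sample ratio of $1$, where $N\ge q^s$. Then*
$$\mathbb E\Big|\mu\Big[\prod_{b\ne a}g_b\,\Big|\,x^a=z\Big]-1\Big|\le C\sqrt{q^s/N}.\tag{B.6}$$

*Proof.* The points $x$ and $y$ agree on $V_J$ with probability at most $Cq^{-|V_J\setminus V_a|}$, and $1/\mu_b\le Cq^{|V_b|}$. By (3.2) for $J\cup\{a\}$, we have $\sum_{b\in J}|V_b|-|V_J\setminus V_a|\le s|J|$. This proves (B.5).

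The conditional average in (B.6) has mean one. By (B.4) and (B.5), its second moment is at most $\mathbb E_z\prod_{b\ne a}(1+\chi_b/N)\le1+Cq^s/N$. ∎

Let $M_{a,m}$ be the table of counts of $Z_1^a,\dots,Z_m^a$, and put $M_m=(M_{a,m})_{a\in[r]}$. Define
$$\pi_m(x)=\mathbb P(Z_m=x\mid M_m).$$
Exchangeability gives $\pi_m=\mathbb E[\hat\mu_m\mid M_m]$. Hence $\pi_m$ and $\hat\mu_m$ have the same $V_a$-marginal for every $a$.

For $m\ge r$, write $(m)_r=m(m-1)\cdots(m-r+1)$ and define the glued measure
$$U_m(x)=\frac{\mu(x)}{(m)_r}\sum_{\substack{i_1,\dots,i_r\le m\\ \text{distinct}}}\ \prod_{a=1}^r\frac{\mathbf 1\{Z_{i_a}^a=x^a\}}{\mu_a(x^a)}.$$
Choose $r$ disjoint groups of $N=\lfloor m/r\rfloor$ indices in $[m]$, and form a sample ratio $f_a$ from the $V_a$-coordinates of the $a$th group. For each choice, $f_1,\dots,f_r$ are independent $N$-sample ratios of $1$. Averaging over all choices gives
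$$U_m=\operatorname{average}\Big(\mu\prod_af_a\Big).\tag{B.7}$$

**Lemma B.3 (The Posterior Is Nearly the Glued Measure).** *There are deterministic $m=m_n\le n$ with $m/n\to1$ and $\mathbb E\|\pi_m-U_m\|_1\to0$.*

*Proof.* Let
$$G_m(x)=\mu(x)\prod_a\frac{M_{a,m}(x^a)}{m\mu_a(x^a)},$$
and let $|G_m|$ be its total mass. Expand the product as a sum over $(i_1,\dots,i_r)\in[m]^r$. A tuple whose equal entries partition $[r]$ into $J_1,\dots,J_k$ contributes
$$m^{-r}\sum_x\mu(x)\prod_{l=1}^k\frac{\mu_{V_{J_l}}(x_{V_{J_l}})}{\prod_{a\in J_l}\mu_a(x^a)}$$
to $\mathbb E|G_m|$. This equals $m^{-r}$ if $k=r$. Otherwise (3.2) bounds it by $Cm^{-r}q^{s(r-k)}$. Each pattern has at most $m^k$ tuples, so
$$\mathbb E|G_m|\le(1+Cq^s/m)^r.\tag{B.8}$$

Let $H$ denote Shannon entropy. Given $Z_m$, the tables $M_m$ are a translate of $M_{m-1}$, which is independent of $Z_m$. Computing the mutual information of $Z_m$ and $M_m$ in two ways yields
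$$\mathbb E\log\frac{\pi_m(Z_m)}{\mu(Z_m)}=H(M_m)-H(M_{m-1}).$$
The law of $Z_m^a$ given $M_{a,m}$ is $M_{a,m}/m$, so in the same way
$$\mathbb E\log\frac{M_{a,m}(Z_m^a)}{m\mu_a(Z_m^a)}=H(M_{a,m})-H(M_{a,m-1}).$$
Subtract these identities and sum over $m$. By subadditivity of entropy,
$$\sum_{m=1}^n\mathbb E\log\frac{\pi_m(Z_m)}{G_m(Z_m)}=H(M_n)-\sum_aH(M_{a,n})\le0.$$

The distribution $\bar G_m=G_m/|G_m|$ is a function of $M_m$. Put $\zeta=q^s/n$. Jensen's inequality, (B.8) and $\log(1+t)\le\sqrt t$ now give
$$\sum_{m=1}^n\mathbb E\,\mathrm{KL}(\pi_m\|\bar G_m)\le\sum_{m=1}^n\log\mathbb E|G_m|\le Cn\sqrt\zeta.$$
The terms on the left are nonnegative. Among the last $\lceil\zeta^{1/4}n\rceil$ indices there is therefore an $m$ whose term is at most $C\zeta^{1/4}$. For this choice $m/n\to1$, and Pinsker's inequality gives $\mathbb E\|\pi_m-\bar G_m\|_1\to0$.

It remains to compare $\bar G_m$ with $U_m$. We have $G_m\ge\beta U_m$ with $\beta=(m)_r/m^r\to1$, and $\mathbb E|U_m|=1$. Thus
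$$\mathbb E\|G_m-U_m\|_1\le\mathbb E|G_m|+1-2\beta\to0$$
by (B.8). Finally, $\mu_1[f_1]=1$, so (B.6) with $a=1$ and (B.7) show that $|U_m|\to1$ in $L^1$. Therefore $\|\bar G_m-G_m\|_1=\big||G_m|-1\big|\to0$ in $L^1$. ∎

Next fix a finite set $\Sigma$ and a function $\Psi:\Omega\times\Sigma^r\to[0,R]$. A *coloring* $\xi$ consists of maps $\xi_a:[q]^{V_a}\to\Sigma$. Put
$$\Psi_\xi(x)=\Psi\big(x,\xi_1(x^1),\dots,\xi_r(x^r)\big),\qquad F(g_1,\dots,g_r)=\min_\xi\mu\Big[\Psi_\xi\prod_ag_a\Big].$$

**Lemma B.4 (Transfer to the Population).** *If $f_1,\dots,f_r$ are independent $N$-sample ratios of $1$ and $N\ge q^s$, then*
$$\mathbb EF(f_1,\dots,f_r)\ge F(1,\dots,1)-C(q^s/N)^{1/4}.$$
*Here $C$ may also depend on $R$ and $|\Sigma|$, but not otherwise on $\Psi$.*

*Proof.* We replace the $f_a$ by $1$ one at a time. Fix $a$. Let $g=(g_b)_{b\ne a}$, with $g_b=1$ for $b<a$ and $g_b=f_b$ for $b>a$. Write $F(f;g)$ for the value of $F$ with $f$ in position $a$. It suffices to prove
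$$\mathbb EF(f_a;g)\ge\mathbb EF(1;g)-C(q^s/N)^{1/4}.\tag{B.9}$$

For $t\in\Sigma$, let $\Psi_{\xi,t}$ be $\Psi_\xi$ with the $a$th color replaced by $t$. Define
$$h_\xi^g(z)=\min_{t\in\Sigma}\mu\Big[\Psi_{\xi,t}\prod_{b\ne a}g_b\,\Big|\,x^a=z\Big].$$
Then $F(f;g)=\min_\xi\mu_a[fh^g_\xi]$ for every $f\ge0$. Choose a minimizer $\xi^*$ for $f=f_a$, as a function of $(f_a,g)$.

Let $N'=\lceil\sqrt{q^sN}\rceil$, so that $q^s\le N'\le N$. Given $(f_a,g)$, draw independent $N'$-sample ratios $g_b'$ of $g_b$. The pair $(g,g')$ is independent of $f_a$. Put $h=h^g_{\xi^*}$ and $h'=h^{g'}_{\xi^*}$.

*Step 1: $h'$ is close to $h$.* Condition on $(f_a,g)$, which fixes $\xi^*$. For each $t$, the average in the definition of $h'(z)$ is unbiased for the one in $h(z)$. By (B.4) and $0\le\Psi\le R$, its variance is at most $R^2D(z)$, where
$$D(z)=\mathbb E_z\Big[\prod_{b\ne a}\Big(g_b(x^b)g_b(y^b)+\frac{\chi_bg_b(x^b)}{N'}\Big)-\prod_{b\ne a}g_b(x^b)g_b(y^b)\Big].$$
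This bound depends only on $g$. Expanding the product and using (B.4) and (B.5),
$$\mathbb ED(z)\le\sum_{\emptyset\ne J\subseteq[r]\setminus\{a\}}\mathbb E_z\Big[\prod_{b\in J}\frac{\chi_b}{N'}\prod_{b\notin J\cup\{a\}}\Big(1+\frac{\chi_b}N\Big)\Big]\le Cq^s/N'.$$
The conditional mean of $|h(z)-h'(z)|$ is at most $|\Sigma|R\sqrt{D(z)}$. Since $f_a$ has mean one and is independent of $g$,
$$\mathbb E\,\mu_a\big[(1+f_a)|h-h'|\big]\le C\sqrt{q^s/N'}.\tag{B.10}$$

*Step 2: $h'$ belongs to a small class.* Condition on $(g,g')$. The function $h_\xi^{g'}$ depends only on the colors of at most $rN'$ sampled points. As $\xi$ varies, it therefore ranges over at most $|\Sigma|^{rN'}$ functions. This class is independent of $f_a$, so Hoeffding's maximal inequality gives
$$\mathbb E\,\mu_a\big[(1-f_a)\min(h',R)\big]\le C\sqrt{N'/N}.\tag{B.11}$$

*Step 3: truncation costs little.* We have $h(z)\le R\,\mu[\prod_{b\ne a}g_b\mid x^a=z]$. Hence (B.6) gives
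$$\mathbb E\,\mu_a[(h-R)_+]\le C\sqrt{q^s/N}.\tag{B.12}$$

Finally,
$$\begin{aligned}F(1;g)-F(f_a;g)&\le\mu_a[(1-f_a)h]\\&\le\mu_a[(h-R)_+]+\mu_a[(1+f_a)|h-h'|]+\mu_a[(1-f_a)\min(h',R)].\end{aligned}$$
Taking expectations and applying (B.10)–(B.12) proves (B.9). ∎

**Lemma B.5 (Modular Sums).** *Let $\mu'$ be a distribution on $\Omega$ with $\mu'\le C_1\mu$ and the same $V_a$-marginals as $\mu$. Let $\phi:\Omega\to[0,1]$ and $L>4^r$. Suppose that $w\ge\phi$ and that $w(x)\equiv\sum_a\xi_a(x^a)\pmod L$ for some real functions $\xi_a$. Then*
$$\mu[w]\ge\mu'[\phi]-C/\log L,$$
*where $C$ may also depend on $C_1$, but not on $q$ or $L$.*

*Proof.* We may assume $\mu[w]\le1$. Then $\int_1^{\sqrt L}\mu(w>\ell)\,d\ell\le1$, so some $\ell\in[1,\sqrt L]$ satisfies
$$\ell\,\mu(w>\ell)\le3/\log L.$$
Put $w_\ell=\min(w,\ell)$, and note that $w_\ell\ge\phi$.

For $y\in\Omega$, define $T^y_Vv(x)=v(x_V,y_{[d]\setminus V})$. These operators satisfy $T^y_VT^y_W=T^y_{V\cap W}$, so they commute. The operator
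$$\Delta^y=\prod_{a=1}^r(\mathrm{Id}-T^y_{V_a})$$
annihilates every function of a single $x^a$. Moreover, $\Delta^yv(x)$ is a signed sum of the values of $v$ at $2^r$ points of the form $(x_W,y_{[d]\setminus W})$. It follows that $\Delta^yw(x)\in L\mathbb Z$.

If $w\le\ell$ at all these points, then $|\Delta^yw(x)|\le2^r\ell<L$, and hence $\Delta^yw_\ell(x)=\Delta^yw(x)=0$. In every case, $|\Delta^yw_\ell(x)|\le2^r\ell$.

Draw $y\sim\mu$, and independently draw $x$ from either $\mu$ or $\mu'$. Each of the $2^r$ points then has law at most $C\mu$. In both cases,
$$\mathbb E|\Delta^yw_\ell(x)|\le C\ell\,\mu(w>\ell)\le C/\log L.$$
Every term of $\Delta^yw_\ell$ other than $w_\ell$ itself depends on $x$ only through some $x^a$. Such terms have the same mean under $\mu$ and $\mu'$. Therefore $|\mu[w_\ell]-\mu'[w_\ell]|\le C/\log L$, and the claim follows from $w\ge w_\ell\ge\phi$. ∎

**Proof of Theorem 4.2(a).**

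*Step 1: one test function.* Fix $P'\in\mathcal F(\mathcal B)$ with bounded density, and a continuous $\phi:[0,1]^d\to[0,1]$. We show that
$$\liminf_n\ \mathbb E\max_{Q\in\mathcal T_n}Q[\phi]\ge P'[\phi].\tag{B.13}$$
Let $\mu'$ be the cell law of $P'$, and let $\bar\phi:\Omega\to[0,1]$ give the cell averages of $\phi$. Then $\mu'[\bar\phi]\to P'[\phi]$. By linear programming duality, there is a data-dependent function $u(x)=\sum_au_a(x^a)$ such that
$$u\ge\bar\phi\ \text{ on }\Omega,\qquad\max_{Q\in\mathcal T_n}Q[\phi]=\hat\mu_n[u].$$
Take $m$ from Lemma B.3. Since $u\ge0$ and $\pi_m$ has the marginals of $\hat\mu_m$,
$$\hat\mu_n[u]\ge\frac mn\hat\mu_m[u]=\frac mn\pi_m[u].\tag{B.14}$$

Fix an integer $L>4^r$, and let $\Sigma=\{0,1/L,\dots,L-1/L\}$. Define $\Psi(x,t_1,\dots,t_r)$ as the least real number that is at least $\bar\phi(x)$ and congruent to $\sum_at_a$ modulo $L$. This function is deterministic, with values in $[0,L+1]$.

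Round each $u_a$ up to a multiple of $1/L$, and reduce modulo $L$ to obtain a coloring $\xi$. The sum of the rounded functions is at least $\bar\phi$ and is congruent to $\sum_a\xi_a$. Hence $\Psi_\xi\le u+r/L$. By (B.7),
$$\pi_m[u]\ge\pi_m[\Psi_\xi]-\frac rL\ge\operatorname{average}F(f_1,\dots,f_r)-(L+1)\|\pi_m-U_m\|_1-\frac rL.$$
Take expectations with $L$ fixed. Lemmas B.3 and B.4 give
$$\mathbb E\pi_m[u]\ge F(1,\dots,1)-r/L-o(1).$$
Lemma B.5 applies to $\Psi_\xi$ for every coloring $\xi$, so $F(1,\dots,1)\ge\mu'[\bar\phi]-C/\log L$. Insert these bounds into (B.14), let $n\to\infty$, and then let $L\to\infty$. This proves (B.13).

*Step 2: general $P'$.* Members with bounded density are dense in $\mathcal F(\mathcal B)$. To see this, take any $P'\in\mathcal F(\mathcal B)$, and let $p_j'$ and $p_j$ be the histogram densities of $P'$ and $P$ at mesh $1/j$. Fix $t\in(0,1)$. Since $p$ is continuous and positive, $p+t(p_j'-p_j)$ is nonnegative for large $j$. It is bounded and has the required marginals. As $j\to\infty$, the corresponding law converges to $(1-t)P+tP'$. Letting $t\uparrow1$ proves density. Thus (B.13) holds for every $P'\in\mathcal F(\mathcal B)$.

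*Step 3: Hausdorff convergence.* Every $Q\in\mathcal T_n$ satisfies
$$W_1(Q_V,P_V)\le\sqrt d/q+W_1(\hat P_n,P)\quad\text{for }V\in\mathcal B,$$
and the right side tends to zero in probability. Fix a test function $\phi$ from (2.1), and consider the bounded random variable
$$\max_{Q\in\mathcal T_n}Q[\phi]-\max_{Q\in\mathcal F(\mathcal B)}Q[\phi].$$
Its positive part tends to zero in probability by (B.1). By (B.13), applied to $\phi/\sqrt d$, its mean has nonnegative lower limit. It therefore tends to zero in $L^1$. Both maxima are 1-Lipschitz functions of $\phi$ in the uniform norm, so a finite net of test functions and (2.1) complete the proof. ∎

**Proof of Theorem 4.2(b).** Take $m$ from Lemma B.3. Let $Q_n$ be uniform within cells, with cell law
$$\frac mn\pi_m+\frac1n\sum_{i=m+1}^n\delta_{Z_i}.$$
Then $Q_n\in\mathcal T_n$. Let $E$ be the random set of cells that meet $\mathcal N_{\varrho_n}$. By Lemma B.3, it suffices to show that $\mathbb EU_m(E)\to0$. Exchangeability gives
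$$\mathbb EU_m(E)=\sum_x\mu(x)\,\mathbb P\big(x\in E\mid Z_a^a=x^a\text{ for all }a\in[r]\big).$$
A row with index greater than $r$ is within $\varrho_n$ of the cell $x$ with probability at most $C(\varrho_n+1/q)^d$. Row $a\le r$ has a coordinate outside $V_a$, whose conditional density is at most $C_0/c_0$. The probability for that row is therefore at most $C(\varrho_n+1/q)$. The sum over all rows tends to zero. ∎

### B.3 Proofs of Theorems 4.1, 4.3 and 4.4

If $\mathcal B$ is the list of unions of a partition of $\mathcal A$, transport within cells shows that
$$\mathcal T_n\subseteq\mathcal Q_n(\epsilon)\quad\text{whenever }q\ge\sqrt d/\epsilon.\tag{B.15}$$

**Proof of Theorem 4.1.** Letting $t\downarrow s$ in Lemma A.1(i) shows that $\mathcal B$ is $s$-loose. Take $q=\lceil\sqrt d/\epsilon_n\rceil$. By Theorem 4.2(a) and (B.15), the largest distance from a member of $\mathcal F(\mathcal B)$ to $\mathcal Q_n(\epsilon_n)$ tends to zero in probability.

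For the other direction, we claim that for each $V\in\mathcal B$,
$$\sup_{Q\in\mathcal Q_n(\epsilon_n)}W_1(Q_V,\hat P_{n,V})\to0\quad\text{in probability}.$$
If $s'<\infty$, letting $t\uparrow s'$ in Lemma A.1(ii) shows that every block is $s'$-tight, and (B.3) applies. If $s'=\infty$, the partition is the finest one, and the supremum is at most $\epsilon_n$. The claim, the convergence of $\hat P_n$ to $P$, and (B.1) finish the proof. ∎

**Proof of Theorem 4.3.** For (a), apply Lemma B.1 to the family in Lemma A.1(iv). The first assertion is (B.3). For the second, use (B.2) with $\epsilon_n\ll\delta_n\le\varrho_n$ and $n\delta_n^\kappa\to0$.

For (b), take $\mathcal B$ from Lemma A.1(iii) and set
$$q=\big\lceil\max\{\sqrt d/\epsilon_n,\ n^{1/(d-1)}\}\big\rceil.$$
Since $\kappa<d-1$, we have $q^\kappa/n\to0$, and also $n/q^d\to0$. The law $P'$ with density $p(x)+c_0\prod_{j=1}^d\cos(2\pi x_j)$ differs from $P$ but has the same marginal on every proper subset of $[d]$. Theorem 4.2(a) and (B.15) give the first assertion, with $c=W_1(P,P')/2$. Theorem 4.2(b) gives the second. ∎

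**Proof of Theorem 4.4.** We apply the preceding results to the centers, with $n=K$.

(a) Each admissible $Q$ satisfies $W_1(Q_S,\hat P_{K,S})\le\epsilon':=\epsilon+\sqrt d\,\sigma$ for all $S\in\mathcal A$. Choose $\delta$ with $\epsilon'\ll\delta\le\varrho$ and $K\delta^\kappa\to0$. Take the coupling $(Y,I)$ provided by Lemmas A.1(iv) and B.1.

Let $\alpha'$ be the fraction of centers that have another center within $\ell_\infty$-distance $2\varrho$. Then $\mathbb E\alpha'\le CK\varrho^d\to0$. If $X^{(I)}$ is not such a center and $\|Y-X^{(I)}\|_\infty\le\delta$, then $Y\in D_I$. The sets $D_k$ are disjoint, so
$$\sum_k|Q(D_k)-1/K|\le2\,\mathbb P(Y\notin D_I)\le2\big(|\mathcal A|\epsilon'/\delta+\alpha+\alpha'\big).$$
The right side does not depend on $Q$ and tends to zero in probability.

(b) Choose $q$ with $q\sigma\to\infty$ and $q^\kappa/K\to0$. Then $1/q\ll\varrho$, so Theorem 4.2(b) applies to the list in Lemma A.1(iii) with radius $2\varrho$. Move the mass of the resulting distribution to the midpoints of its cells, and call the result $\nu$. Obtain $\hat\nu$ from $\hat P_K$ in the same way. Then $\nu_S=\hat\nu_S$ for all $S\in\mathcal A$, and $\nu(\mathcal N_{2\varrho})\to0$ in probability.

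Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I_d)$, and put
$$g(y)=\inf_{\|v\|_\infty\le1/q}\varphi_\sigma(y-v).$$
Since $q\sigma\to\infty$, rescaling and dominated convergence give $\gamma:=\int g\to1$. By construction $\hat\nu*g\le P_X$, so
$$Q^\circ=P_X-\hat\nu*g+\nu*g$$
is a probability distribution. The marginal of a convolution is the convolution of the marginals, so $Q_S^\circ=P_{X,S}$ for all $S\in\mathcal A$. Finally, $g\le\varphi_\sigma$ and $\sigma\ll\varrho$ give
$$\sum_kQ^\circ(D_k)\le Q^\circ(\mathcal N_\varrho)\le1-\gamma+\nu(\mathcal N_{2\varrho})+\int_{\|y\|_\infty>\varrho}\varphi_\sigma(y)\,dy\to0$$
in probability. ∎
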